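# ON THE MAXIMUM PRINCIPLE WITH NORMAL GROWTH FOR ABS-NORMAL OPTIMAL CONTROL UNDER A GENERIC KINK QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonsmooth NLP in abs-normal form, the linear independence kink qualification reduces first order optimality on all smooth branches to one KKT-type system with a normal growth condition. In optimal control this system can fail at a global minimizer, even for a double integrator with two independent kinks. We introduce a finite-dimensional rank condition on the time derivatives up to order $n$ of the active kinks and state constraints, where $n$ is the state dimension. For abs-normal dynamics built from $C^\infty$ functions, polyhedral control sets, and smooth state and endpoint constraints, we prove that it implies a Pontryagin principle in Fritz John form with normal growth. The adjoint equation then contains a Fréchet subgradient of the Hamiltonian instead of a Clarke subgradient. Controls need only be bounded and measurable, and no switching structure is assumed. The rank condition is generic: after adding almost any polynomials in time of degree at most $n$ to the switching functions and state constraints, it holds along all trajectories at once. This degree cannot be lowered. For linear time-invariant systems with signed $L^1$ objectives, the rank condition is also necessary for the principle to hold for all weights.

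*2020 Mathematics Subject Classification.* 49K15, 49J52, 90C46.

*Key words and phrases.* Nonsmooth optimal control, abs-normal form, kink qualification, normal growth, strong stationarity, genericity.

## 1. Introduction

Many dynamic models contain one-sided springs, saturations or check valves, and hence possibly nested absolute values. In finite dimensions, Griewank and Walther [9] and Hegerhorst-Schultchen and Steinbach [12] have shown how to treat such problems in abs-normal form. Under the linear independence kink qualification (LIKQ), one multiplier certifies first order optimality on all smooth branches by tangential stationarity and *normal growth*. Moreover, LIKQ is generic [1], as is its counterpart for complementarity constraints [19].

In continuous time, independence of the kinks is not enough. Consider

$$\min\ \int_0^1 \big(|x_2|-|x_1|\big)\,dt\quad\text{s.t.}\quad \dot x_1=x_2,\quad \dot x_2=u,\quad x(0)=0. \tag{1}$$

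Since $|x_1(t)|\le\int_0^1|x_2|$, the control $u=0$ is globally optimal. Yet its trajectory rests on a kink of negative weight, which normal growth forbids.

The maximum principle of Clarke [5] and its refinements [7, 20] need no kink qualification. They use convexified subdifferentials and may accept processes that have a direction of first order descent. Conditions of normal growth type, known as strong stationarity, exclude such processes. In function spaces they have been derived for controls with dense range [14, 15] and under pointwise linear independence of complementarity constraints [11], and they can fail under control bounds [21]. Observability serves as a constraint qualification for a nonsmooth bilevel problem in [6].

This paper gives a kink qualification for ODE constrained problems, called DLIKQ, that is finite-dimensional and generic and yields normal growth. We work with $C^\infty$ abs-normal dynamics, smooth pure state constraints, and smooth endpoint data.

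- Under DLIKQ, every local minimizer satisfies a maximum principle with normal growth (Theorem 17). Kinks may be nested, may have any relative degree, and may be active on arbitrary measurable sets of times.
- DLIKQ holds along all processes for almost all polynomial offsets of degree at most $n$ (Theorem 10). The exceptional set is independent of the objective, the horizon and the boundary conditions.
- Without state and endpoint constraints, the principle is equivalent under DLIKQ to the absence of first order descent (Theorem 20). For linear problems of type (1), DLIKQ cannot be weakened (Theorem 21).

We are not aware of an earlier result of this kind, but several ingredients have predecessors. Rank tests on output derivatives are classical criteria for right invertibility [3, 17, 18]. Generic properties of all singular trajectories of control-affine systems are proved with jets in [2, 4]. Convexification by oscillation underlies relaxed controls [22] and the variational geometry of Lebesgue spaces [13], and adjoints are obtained from convex processes in [8]. Our main new step passes from a merely measurable control to a formal smooth solution, and from there to compactness of multipliers.

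Sect. 2 states the problem and its piecewise linearization. Sect. 3 defines DLIKQ and proves that it is generic. Sect. 4 contains the compactness argument, Sect. 5 the optimality conditions and their sharpness, and Sect. 6 concludes.

**Notation.** The symbol $\partial_i$ stands for differentiation in the $i$-th argument. Absolute values and inequalities of vectors are componentwise, and $\|\cdot\|$ is the maximum norm. Integrals without limits are taken over $[0,T]$. A smooth function is *flat* at a point if it vanishes there together with all its derivatives.

## 2. Problem Formulation

### 2.1. Abs-Normal OCP

**Definition 1** (Abs-Normal OCP)**.** Let $c_{\mathcal D}$ and $c_{\mathcal Z}$ be $C^\infty$ maps from $\mathbb R\times\mathbb R^n\times\mathbb R^m\times\mathbb R^s$ to $\mathbb R^n$ and $\mathbb R^s$, respectively, with $\partial_4c_{\mathcal Z}$ strictly lower triangular. Let $h\in C^\infty(\mathbb R^{1+n},\mathbb R^q)$, $f\in C^1(\mathbb R^n,\mathbb R)$ and $g\in C^1(\mathbb R^n,\mathbb R^r)$. Let $U\subset\mathbb R^m$ be a finite disjoint union of *cells*, each a relatively open subset of an affine subspace. The *abs-normal optimal control problem (OCP)* is

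$$\begin{aligned}\min_{x,u,z}\ f(x(T))\quad\text{s.t.}\quad&\dot x=c_{\mathcal D}(t,x,u,|z|),\qquad z=c_{\mathcal Z}(t,x,u,|z|),\\ &u(t)\in U,\qquad h(t,x(t))\ge0,\\ &x(0)=x_0,\qquad g(x(T))=0.\end{aligned}\tag{2}$$

The set $U$ may be a finite set, or a polyhedron with the relative interiors of its faces as cells. A running cost in abs-normal form is included by one additional state.

By triangularity, the switching equation has a unique solution $z(t,x,u)$. Both $z$ and

$$F(t,x,u):=c_{\mathcal D}(t,x,u,|z(t,x,u)|)$$

are locally Lipschitz.

**Definition 2** (Local Minimizer)**.** A *process* $(x,u)$ consists of a bounded measurable $u\colon[0,T]\to U$ and a solution of $\dot x=F(t,x,u)$. A feasible process $(x^*,u^*)$ is a *local minimizer* if for every $R$ there is $\varepsilon>0$ such that no feasible process with $\|u\|_{L^\infty}\le R$ and $\|u-u^*\|_{L^1}\le\varepsilon$ has a smaller objective value.

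This includes strong local and global minimizers. The next example accompanies the theory.

**Example 3.** For $\kappa\in\mathbb R$, consider a mass with a one-sided spring:

$$\min\ x_3(T)\quad\text{s.t.}\quad\dot x_1=x_2,\quad\dot x_2=u-\tfrac12(x_1+|z|),\quad\dot x_3=\tfrac12(u-\kappa)^2,\quad z=x_1,$$

with $U=[-1,1]$, $x(0)=0$ and $x_1(T)=x_2(T)=0$. On feasible processes the objective equals

$$\tfrac12\kappa^2T+\tfrac12\int u^2\,dt-\kappa\int\max(x_1,0)\,dt.$$

Thus $u^*=0$ is a global minimizer if $\kappa\le0$. If $\kappa>0$, a small positive bump in $x_1$ shows that it is not a local minimizer.

### 2.2. Trunk Systems and Piecewise Linearization

As in [12], we obtain smooth trunk systems by setting the active absolute values to zero.

**Definition 4** (Mode, Trunk System)**.** A *mode* $\tau$ consists of a signature $\sigma\in\{-1,0,1\}^s$, a set $\beta\subset\{1,\dots,q\}$, and a cell $U_\tau$. We write $V_\tau$ for the direction space of this cell, $\Sigma=\operatorname{diag}(\sigma)$, and $\alpha=\{i:\sigma_i=0\}$. Let $z^\sigma(t,x,u)$ solve $z=c_{\mathcal Z}(t,x,u,\Sigma z)$. The *trunk system* of $\tau$ has the smooth right-hand side and output

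$$F^\tau:=c_{\mathcal D}(t,x,u,\Sigma z^\sigma),\qquad y^\tau:=(z^\sigma_\alpha,\,h_\beta).$$

The *mode of a point* $(t,x,u)$ with $u\in U$ is given by $\sigma=\operatorname{sign}z(t,x,u)$, $\beta=\{j:h_j(t,x)=0\}$, and the cell containing $u$.

At a point of mode $\tau$ we have $F=F^\tau$ and $y^\tau=0$.

Now fix a feasible process $(x^*,u^*)$. Evaluate the mode and all derivatives along it, and write $V(t)$ for the current direction space. With $\Pi=I-\Sigma^2$ and $S=(I-\partial_4c_{\mathcal Z}\Sigma)^{-1}$, define the bounded measurable matrices

$$\begin{aligned}A&=\partial_xF^\tau,&B&=\partial_uF^\tau,&L&=\partial_4c_{\mathcal D}(I+\Sigma S\partial_4c_{\mathcal Z})\Pi,\\ C&=\Pi\partial_xz^\sigma,&D&=\Pi\partial_uz^\sigma,&\Lambda&=\Pi S\partial_4c_{\mathcal Z}\Pi.\end{aligned}$$

Note that $\Lambda$ is strictly lower triangular.

**Lemma 5.** *The directional derivative of $F(t,\cdot,\cdot)$ at $(x^*(t),u^*(t))$ in the direction $(\xi,v)$ is*

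$$A\xi+Bv+L|\zeta|,\qquad\text{where}\quad\zeta=C\xi+Dv+\Lambda|\zeta|.$$

*Proof.* By induction over its components, $z$ has a directional derivative $z'$. That of $|z|$ is $\Sigma z'+|\zeta|$ with $\zeta=\Pi z'$. Hence

$$z'=S(\partial_2c_{\mathcal Z}\xi+\partial_3c_{\mathcal Z}v+\partial_4c_{\mathcal Z}|\zeta|).$$

Since $\partial_xz^\sigma=S\partial_2c_{\mathcal Z}$ and $\partial_uz^\sigma=S\partial_3c_{\mathcal Z}$, the claim follows from the chain rule. □

Let $H=\partial_xh(t,x^*(t))$ have rows $H_j$, and let $I_j=\{t:h_j(t,x^*(t))=0\}$. Indices $j$ with empty $I_j$ are omitted from products and sums. Let $L^1_\Pi$ and $L^\infty_\Pi$ be the spaces of $\mathbb R^s$-valued functions $d$ in $L^1$ and $L^\infty$ with $d=\Pi d$.

**Definition 6** (Multiplier, Adjoint)**.** A *multiplier* is an element $(\pi,\mu,\nu)$ of the dual of

$$\mathcal X:=\mathbb R^n\times L^1_\Pi\times\textstyle\prod_jC(I_j).$$

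Thus $\pi\in\mathbb R^n$, $\mu\in L^\infty_\Pi$, and $\nu_j$ is a finite signed measure on $I_j$. Its *adjoint* $p$ is the solution of

$$p(t)=\pi+\int_t^T(A^Tp+C^T\mu)\,dt'-\int_{[t,T]}H^Td\nu.\tag{3}$$

The multiplier is *tangentially stationary* if $B^Tp+D^T\mu\perp V(t)$ for almost all $t$.

By Gronwall's lemma, the supremum norm and the total variation of $p$ are bounded by a constant times the norm of the multiplier. For absolutely continuous $\xi$ with $\xi(0)=0$, Fubini's theorem gives

$$\pi^T\xi(T)-\int(H\xi)^Td\nu+\int\mu^TC\xi\,dt=\int p^T(\dot\xi-A\xi)\,dt.\tag{4}$$

## 3. DLIKQ

In (1) the kinks $z_1=x_1$ and $z_2=x_2$ are independent, but they satisfy $\dot z_1=z_2$. We therefore impose LIKQ on the switching equations together with their time derivatives.

**Definition 7** (Prolonged Output)**.** Let $\tau$ be a mode and $\mathbf u=(u_0,\dots,u_n)\in U_\tau\times V_\tau^n$. Consider the local solution of $\dot x=F^\tau$ through $(t,x)$ for a smooth control whose derivatives at $t$ are $u_0,\dots,u_n$. The *prolonged output* is the $n$-jet

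$$Y^\tau(t,x,\mathbf u):=\Big(y^\tau,\frac{d}{dt}y^\tau,\dots,\frac{d^n}{dt^n}y^\tau\Big)$$

along this solution at time $t$.

The map $Y^\tau$ is smooth and is computed by the chain rule, without solving an ODE.

**Definition 8** (Dynamic LIKQ, DLIKQ)**.** Let $(t,x,u)$ have mode $\tau$. We say that *DLIKQ holds at* $(t,x,u)$ if the derivative of $Y^\tau$ with respect to $(x,\mathbf u)\in\mathbb R^n\times U_\tau\times V_\tau^n$ is surjective at $(t,x,\mathbf u)$ whenever $u_0=u$ and $Y^\tau(t,x,\mathbf u)=0$. It holds *along a process* if it holds at $(t,x(t),u(t))$ for almost all $t$.

The condition is void if nothing is active or if no such $\mathbf u$ exists. For $n=q=0$ and $U=\mathbb R^m$ it is the LIKQ of [9].

**Example 9** (DLIKQ for Example 3)**.** Here $n=3$, and only $\sigma=0$ has to be checked. On the cell $(-1,1)$ we have

$$Y^\tau=(x_1,\ x_2,\ u_0-\tfrac12x_1,\ u_1-\tfrac12x_2),$$

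which has a surjective derivative. On the cells $\{\pm1\}$ the first and third components have no common zero. Hence DLIKQ holds everywhere, although $z$ does not depend on $u$.

**Theorem 10** (Genericity)**.** *Replace $(c_{\mathcal Z},h)$ by $(c_{\mathcal Z},h)+b$, where $b$ is an $\mathbb R^{s+q}$-valued polynomial of degree at most $n$.*

*(a) For Lebesgue almost every $b=b(t)$ there is a null set of times outside which DLIKQ holds at all $(t,x,u)$. In particular, it holds along every process.*

*(b) For almost every $b=b(x)$ there is a null set of times outside which DLIKQ holds at all $(t,x,u)$ where the perturbed right-hand side $F$ is nonzero.*

*Proof.* Fix a mode $\tau$ and a time $t$. Let $b'$ collect the components of $b$ belonging to $\alpha$ and $\beta$, and fix the others. Since $\Sigma$ annihilates $z_\alpha$, the function $F^\tau$ does not depend on $b'$, and $b'$ enters $y^\tau$ additively. So $b'$ enters $Y^\tau$ by adding its $n$-jet along the trunk solution.

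This jet is a surjective linear function of $b'$. In (a) this is clear. In (b) we restrict to the open set where $F^\tau(t,x,u_0)\neq0$. There, for $j=0,\dots,n$, the polynomial

$$x'\mapsto\big(F^\tau(t,x,u_0)^T(x'-x)\big)^j$$

vanishes to order exactly $j$ along the trunk solution at time $t$, which gives surjectivity.

Thus $(x,\mathbf u,b')\mapsto Y^\tau$ is a smooth submersion. By the parametric transversality theorem [10, Ch. 2], zero is a regular value of $(x,\mathbf u)\mapsto Y^\tau$ for almost every $b'$.

The set of pairs $(t,b)$ for which zero is not a regular value is a projection of a $\sigma$-compact set, hence measurable. By Fubini's theorem it is a null set, and for almost every $b$ it contains only a null set of times. There are finitely many modes. □

Neither perturbation changes $c_{\mathcal D}$ or the way in which the controls enter. Mechanical structure and high relative degrees are therefore allowed, and (b) keeps autonomous systems autonomous.

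## 4. Trunk Systems with Measurable Controls

DLIKQ concerns derivatives of the control. An optimal control need not have any, and a mode may be attained on a set of positive measure that contains no interval. This section closes that gap.

### 4.1. Formal Solutions

The first step of the following proof is in the spirit of Morse's treatment of critical sets [16].

**Lemma 11.** *Let $E\subset\mathbb R$ have positive measure, let $\gamma=(\gamma_1,\gamma_2)\colon E\to\mathbb R^{N_1}\times\mathbb R^{N_2}$ be measurable, and let $G,\Phi$ be $C^\infty$ maps on $\mathbb R^{N_1+N_2}$. Assume that almost everywhere on $E$ the derivative of $\gamma_1$ relative to $E$ exists and*

$$\dot\gamma_1=G(\gamma),\qquad\Phi(\gamma)=0.$$

*Then there are $t_0\in E$ and a $C^\infty$ curve $\hat\gamma$, defined near $t_0$, such that $\hat\gamma(t_0)=\gamma(t_0)$ and both $\frac d{dt}\hat\gamma_1-G(\hat\gamma)$ and $\Phi(\hat\gamma)$ are flat at $t_0$.*

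*Proof.* We may replace $E$ by any subset of positive measure.

*Step 1: a minimal manifold.* Among the embedded smooth submanifolds that contain $\gamma(t)$ for a set of times of positive measure, choose one of least dimension $N$. It is covered by countably many charts. So we may assume $\gamma=\psi\circ w$, where $\psi=(\psi_1,\psi_2)$ is an embedding of an open set $O\subset\mathbb R^N$ and $w\colon E\to O$ is measurable. Minimality implies:

$(*)$ *If a smooth function $\varphi$ on $O$ vanishes at $w(t)$ for almost all $t\in E$, then it is flat at $w(t)$ for almost all $t\in E$.*

Indeed, a zero at which $\varphi$ is not flat lies in one of the sets $\{\partial^\iota\varphi=0,\ \nabla\partial^\iota\varphi\ne0\}$, where $\iota$ is a multi-index. These are countably many manifolds of dimension $N-1$, and $w$ visits each of them on a null set. The same argument applies after shrinking $E$ and $O$ or changing coordinates.

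*Step 2: a chain rule.* Shrink $E$ so that $\psi_1'(w(t))$ has constant rank and one fixed minor of that size is nonzero. By the inverse function theorem and further shrinking, we may assume that $O$ is a bounded box and that, after reordering components,

$$\psi_1(w_1,w_2)=(w_1,\phi(w_1,w_2)),\qquad\partial_2\phi(w(t))=0\quad\text{for }t\in E.$$

In particular $w_1(t)$ is a part of $\gamma_1(t)$, so it is differentiable relative to $E$ almost everywhere.

We claim that for almost all $t\in E$ there is a sequence $t_j\to t$ in $E\setminus\{t\}$ with

$$\|w(t_j)-w(t)\|^{N+1}\le|t_j-t|.\tag{5}$$

Otherwise there are $\delta>0$ and a set $E'\subset E$, of positive outer measure and diameter less than $\delta$, such that $|t'-t|<\|w(t')-w(t)\|^{N+1}$ whenever $t\in E'$, $t'\in E$ and $0<|t'-t|<\delta$. Cover $O$ by at most a constant times $\varepsilon^{-N}$ sets of diameter $\varepsilon$. Their preimages in $E'$ have diameter at most $\varepsilon^{N+1}$. Letting $\varepsilon\to0$ shows that $E'$ is a null set, a contradiction.

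By $(*)$, $\partial_2\phi$ is flat at $w(t)$ for almost all $t$. Together with (5) this gives

$$\phi(w_1(t_j),w_2(t_j))-\phi(w_1(t_j),w_2(t))=o(|t_j-t|).$$

Computing $\dot\gamma_1(t)$ along the sequence $t_j$, we obtain

$$\dot\gamma_1(t)=\partial_1\psi_1(w(t))\,\dot w_1(t)\quad\text{for almost all }t\in E.\tag{6}$$

*Step 3: the curve.* Let $G_1$ consist of the components of $G$ that belong to $w_1$, and define the vector field $X=(G_1\circ\psi,0)$ on $O$. By (6) and the assumptions, $\psi_1'X-G\circ\psi$ and $\Phi\circ\psi$ vanish at $w(t)$ for almost all $t\in E$. By $(*)$ both are flat at $w(t_0)$ for some $t_0\in E$. Let $\hat w$ be the integral curve of $X$ with $\hat w(t_0)=w(t_0)$, and put $\hat\gamma=\psi\circ\hat w$. □

### 4.2. Compactness of Multipliers

In finite dimensions, LIKQ says that the homogeneous tangential stationarity equation has only the zero solution. Here we obtain compactness instead, and this will suffice.

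**Theorem 12** (Compactness)**.** *Assume that DLIKQ holds along $(x^*,u^*)$. Then every bounded sequence $(\pi^l,\mu^l,\nu^l)$ of tangentially stationary multipliers has a subsequence along which $\mu^l$ converges almost everywhere.*

*Proof.* By Helly's selection theorem we may assume that the adjoints $p^l$ converge pointwise.

Partition $[0,T]$ into countably many measurable sets $E$ on each of which the mode $\tau$ is constant and a fixed finite subfamily of the $p^l(t)$ is a basis of $\operatorname{span}\{p^l(t):l\in\mathbb N\}$. Fix such a set $E$ of positive measure. Let the $\varrho\le n$ basis functions be the columns of a matrix $P$, which is empty if $\varrho=0$.

Put $\bar C=\partial_xy^\tau$, $\bar D=\partial_uy^\tau$ and $\bar\mu^l=(\mu^l_\alpha,-\dot\nu^l_\beta)$, where $\dot\nu^l$ is the density of the absolutely continuous part of $\nu^l$. Functions of bounded variation are differentiable almost everywhere. So (3) and tangential stationarity give, almost everywhere on $E$,

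$$-\dot p^l=A^Tp^l+\bar C^T\bar\mu^l,\qquad B^Tp^l+\bar D^T\bar\mu^l\perp V_\tau.\tag{7}$$

Let $M$ be the matrix of those $\bar\mu^l$ that belong to the columns of $P$. Then

$$-\dot P=A^TP+\bar C^TM,\qquad(P^TB+M^T\bar D)|_{V_\tau}=0.\tag{8}$$

Fix $l$. On $E$ we have $p^l=Pc$ with $c=(P^TP)^{-1}P^Tp^l$. Hence $\dot p^l=\dot Pc+P\dot c$ almost everywhere on $E$. With $\theta=\bar\mu^l-Mc$ and $\eta=-\dot c$, equations (7) and (8) yield

$$\bar C^T\theta=P\eta,\qquad\theta^T\bar D|_{V_\tau}=0.\tag{9}$$

We show that $\theta=0$ almost everywhere on $E$. This proves the theorem, because then $\bar\mu^l=M(P^TP)^{-1}P^Tp^l$ converges almost everywhere on $E$.

Suppose that $\theta\neq0$ on a subset of $E$ of positive measure. We may assume that DLIKQ holds at all its points. Apply Lemma 11 on this subset to

$$\gamma_1=(t,x^*,P),\qquad\gamma_2=(u^*,M,\theta,\eta),$$

with $u^*$ expressed in coordinates of the affine hull of $U_\tau$. The equations are $\dot t=1$, $\dot x=F^\tau$, $y^\tau=0$, (8) and (9), where $A,B,\bar C,\bar D$ are read as smooth functions of $(t,x,u)$.

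We obtain a time $t_0$ and smooth curves, again denoted by $x,u,P,M,\theta,\eta$, that satisfy these equations up to errors flat at $t_0$. The time component differs from $t$ by a flat function and may be replaced by $t$. Moreover, $\theta(t_0)\ne0$.

The $n$-jet $\mathbf u$ of $u$ at $t_0$ satisfies $u_0=u^*(t_0)$ and $Y^\tau(t_0,x^*(t_0),\mathbf u)=0$. The range of the derivative of $Y^\tau$ at this point consists of the $n$-jets of

$$\zeta=\bar C\xi+\bar Dv,\qquad\text{where }\dot\xi=A\xi+Bv.$$

Here $\xi(t_0)$ is arbitrary, $v$ is any smooth $V_\tau$-valued function, and the matrices are evaluated along the smooth curves. By DLIKQ, every $n$-jet occurs.

Up to flat errors, (8) gives $\frac d{dt}(P^T\xi)=-M^T\zeta$, and (9) gives $\theta^T\zeta=\eta^TP^T\xi$. Hence, again up to a flat error,

$$\theta(t)^T\zeta(t)+\eta(t)^T\int_{t_0}^tM^T\zeta\,dt'=\eta(t)^TP(t_0)^T\xi(t_0).$$

The $j$-th derivative of the left side at $t_0$ is $\theta(t_0)^T\zeta^{(j)}(t_0)$ plus a linear function of lower derivatives of $\zeta$. So the $n$-jet of the left side takes every value in $\mathbb R^{n+1}$. The $n$-jet of the right side lies in the span of the jets of the $\varrho\le n$ components of $\eta$. This is a contradiction. □

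Let $\mathcal V$ be the vector space of all $v\in L^\infty$ with $v(t)\in V(t)$ that have the following property: for some $\delta>0$, $v(t)$ vanishes unless the cell of $u^*(t)$ contains the relative $\delta$-ball around $u^*(t)$. For $v\in\mathcal V$ and small $|\varepsilon|$, the control $u^*+\varepsilon v$ takes values in $U$.

Let $\omega_k(t)=(-1)^{\lfloor kt\rfloor}$. For every $\varphi\in L^1$ we have $\int_0^t\omega_k\varphi\,dt'\to0$ uniformly in $t$. Finally, put

$$\|\xi\|_*:=\|\xi(T)\|+\sum_j\max_{I_j}|H_j\xi|.$$

By duality, compactness allows us to make the active kinks oscillate while leaving the endpoint and the active state constraints almost unchanged.

**Corollary 13.** *Assume that DLIKQ holds along $(x^*,u^*)$, and let $d\in L^1_\Pi$. There are $\tilde v_k\in\mathcal V$ such that the solutions of $\dot\chi_k=A\chi_k+B\tilde v_k$, $\chi_k(0)=0$, satisfy*

$$\|C\chi_k+D\tilde v_k-\omega_kd\|_{L^1}+\|\chi_k\|_*\to0.$$

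*Proof.* For $v\in\mathcal V$ let $\chi$ solve $\dot\chi=A\chi+Bv$, $\chi(0)=0$. The triples $(\chi(T),C\chi+Dv,-H\chi)$ form a subspace of $\mathcal X$. By (4), a multiplier takes the value $\int(B^Tp+D^T\mu)^Tv\,dt$ on such a triple. So it annihilates the subspace if and only if it is tangentially stationary.

By the Hahn–Banach theorem, the distance of $(0,\omega_kd,0)$ from the subspace equals $\int\omega_k(\mu^k)^Td\,dt$ for some tangentially stationary multiplier $(\pi^k,\mu^k,\nu^k)$ of norm at most one. By Theorem 12 and dominated convergence, every subsequence has a further subsequence along which $(\mu^k)^Td$ converges in $L^1$. Along it the integrals tend to zero. Hence the distances tend to zero. □

## 5. Optimality Conditions

Every measurable choice of signs for the active kinks defines a branch, so there may be uncountably many. We show that rapid alternation between just two of them, with all signs positive or all negative, realizes a convex relaxation that contains them all.

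### 5.1. Mixing of Branches

Let $\mathcal N$ be the convex cone of all finite sums

$$e(t)=\sum_l\gamma_l(t)\big[F(t,x^*(t),u_l)-F(t,x^*(t),u^*(t))\big]\tag{10}$$

with points $u_l\in U$ and step functions $\gamma_l\ge0$. For $v\in\mathcal V$, $e\in\mathcal N$ and $a,\zeta,d\in L^1_\Pi$, consider the linear system

$$\dot\xi=A\xi+Bv+La+e,\qquad\xi(0)=0,\qquad\zeta=C\xi+Dv+\Lambda a+d.\tag{11}$$

If we impose $a=|\zeta|$, then by triangularity $\zeta(t)$ is a Lipschitz function of $(\xi(t),v(t),d(t))$, uniformly in $t$. So there is a unique solution $\xi=\xi[v,e,d]$. By Gronwall's lemma, the map $(v,e,d)\mapsto\xi[v,e,d]$ is globally Lipschitz from the $L^1$ norm to the supremum norm.

**Definition 14** (Variations)**.** We call $\xi[v,e]:=\xi[v,e,0]$ an *exact variation*. A *relaxed variation* is a solution $(v,e,a,\xi,\zeta)$ of (11) with $d=0$ and $a\ge|\zeta|$. The relaxed variations form a convex cone, and $\mathcal R$ denotes the cone of their $\xi$-components.

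In the next two lemmas, $\Theta\subset[0,\infty)^N$ is compact. For a family indexed by $i=1,\dots,N$, a superscript $\vartheta\in\Theta$ denotes the linear combination with coefficients $\vartheta_i$.

**Lemma 15.** *Assume that DLIKQ holds along $(x^*,u^*)$, and let $(v^i,e^i,a^i,\xi^i,\zeta^i)$ be relaxed variations. There are $v_k^i\in\mathcal V$ with*

$$\sup_{\vartheta\in\Theta}\big\|\xi[v_k^\vartheta,e^\vartheta]-\xi^\vartheta\big\|_*\to0.$$

*Proof.* Apply Corollary 13 to $a^i-\Lambda\zeta^i$ to obtain $\tilde v_k^i$ and $\chi_k^i$, and put $v_k^i=v^i+\tilde v_k^i$. Let $\rho_k^i$ solve

$$\dot\rho_k^i=A\rho_k^i+\omega_kL\zeta^i,\qquad\rho_k^i(0)=0.$$

Then $\rho_k^i\to0$ uniformly. Form the linear combinations and drop the superscript $\vartheta$. Since $a\ge|\zeta|$, the function $\zeta_k=\zeta+\omega_ka$ satisfies $\omega_k\zeta_k\ge0$. Therefore

$$|\zeta_k|=a+\omega_k\zeta.$$

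Substitution into (11) shows that $\xi+\chi_k+\rho_k=\xi[v_k,e,d_k]$, where

$$d_k=\omega_k(a-\Lambda\zeta)-C\chi_k-D\tilde v_k-C\rho_k.$$

The functions $d_k$, $\chi_k$ and $\rho_k$ are linear in $\vartheta$. So $\|d_k\|_{L^1}$ and $\|\chi_k+\rho_k\|_*$ tend to zero uniformly on $\Theta$. The Lipschitz dependence on $d$ completes the proof. □

Exact variations are realized by the usual chattering construction.

**Lemma 16.** *Let $v^i\in\mathcal V$ and $e^i\in\mathcal N$. For small $\varepsilon>0$ and $\vartheta\in\Theta$ there are processes $(x^{\varepsilon,\vartheta},u^{\varepsilon,\vartheta})$ with initial value $x_0$ and uniform bounds on the controls, such that $\vartheta\mapsto x^{\varepsilon,\vartheta}$ is continuous and, uniformly in $\vartheta$,*

$$\|u^{\varepsilon,\vartheta}-u^*\|_{L^1}=O(\varepsilon),\qquad\big\|x^{\varepsilon,\vartheta}-x^*-\varepsilon\xi[v^\vartheta,e^\vartheta]\big\|_{L^\infty}=o(\varepsilon).$$

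*Proof.* After a cutoff outside a large compact set, we may assume that $F$ is bounded and globally Lipschitz. Write $e^\vartheta$ in the form (10), with fixed points $u_l$ and with step functions $\gamma_l^\vartheta$ on a common partition. Put $\bar u=u^*+\varepsilon v^\vartheta$, and let $\bar x$ solve

$$\dot{\bar x}=F(t,\bar x,\bar u)+\varepsilon\sum_l\gamma_l^\vartheta\big[F(t,\bar x,u_l)-F(t,\bar x,\bar u)\big],\qquad\bar x(0)=x_0.\tag{12}$$

Insert $x^*+\varepsilon\xi[v^\vartheta,e^\vartheta]$ into (12). The residual divided by $\varepsilon$ is uniformly bounded. By Lemma 5 it tends to zero for almost every $t$. This convergence is uniform in $\vartheta$, because the difference quotients of a Lipschitz, directionally differentiable function converge uniformly on bounded sets of directions. Dominated convergence and Gronwall's lemma give

$$\bar x=x^*+\varepsilon\xi[v^\vartheta,e^\vartheta]+o(\varepsilon)$$

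uniformly in $t$ and $\vartheta$.

Now fix $\varepsilon$ and refine the partition to mesh size $\delta$. In each of its intervals $J$, use the values $u_l$ on consecutive subintervals of lengths $\varepsilon\gamma_l^\vartheta|J|$, and use $\bar u$ on the rest. This control depends continuously on $\vartheta$ in $L^1$ and has distance $O(\varepsilon)$ from $u^*$.

The indicator function of the subintervals assigned to $u_l$, minus $\varepsilon\gamma_l^\vartheta$, is bounded and has a primitive of size $O(\delta)$. So its integrals over $[0,t]$ against the functions in any compact subset of $L^1$ tend to zero uniformly as $\delta\to0$. The brackets in (12), indexed by $\vartheta\in\Theta$, form such a subset. By Gronwall's lemma, the trajectory converges to $\bar x$ uniformly in $t$ and $\vartheta$. Choose $\delta$ so that the error is at most $\varepsilon^2$. □

### 5.2. Maximum Principle

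**Theorem 17** (First Order Necessary Conditions)**.** *Let $(x^*,u^*)$ be a local minimizer of the abs-normal OCP (2), and assume that DLIKQ holds along it. Then there are $\lambda_0\ge0$, $\lambda\in\mathbb R^r$ and finite nonnegative measures $\nu_j$ on $I_j$, not all zero, and $\mu\in L^\infty_\Pi$ with the following property. The adjoint $p$ given by (3) with*

$$\pi=\lambda_0\nabla f(x^*(T))+g'(x^*(T))^T\lambda$$

*satisfies, for almost all $t$,*

$$\begin{aligned}B^Tp+D^T\mu&\perp V(t)&&\textit{(tangential stationarity)},\\ L^Tp+\Lambda^T\mu&\ge|\mu|&&\textit{(normal growth)},\\ p^TF(t,x^*,u^*)&=\min_{u\in U}p^TF(t,x^*,u)&&\textit{(minimum condition)}.\end{aligned}\tag{13}$$

*In particular, $(A^Tp+C^T\mu,\ B^Tp+D^T\mu)$ is a Fréchet subgradient of the Hamiltonian $(x,u)\mapsto p(t)^TF(t,x,u)$ at $(x^*(t),u^*(t))$ for almost all $t$.*

*Proof. Step 1: separation.* We find $(\lambda_0,\lambda,\nu)\ne0$ with the stated signs such that

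$$\ell(\xi):=\pi^T\xi(T)-\int(H\xi)^Td\nu\ge0\qquad\text{for all }\xi\in\mathcal R.\tag{14}$$

Let $\mathcal Y=\mathbb R\times\prod_jC(I_j)$ carry the pointwise order. Define

$$\mathcal O\xi=\big(f'(x^*(T))\xi(T),\ (-H_j\xi|_{I_j})_j\big)\in\mathcal Y,\qquad\mathcal G\xi=g'(x^*(T))\xi(T).$$

If the convex cone $\mathcal G\mathcal R$ is not $\mathbb R^r$, it lies in a half-space. Then (14) holds with $\lambda_0=0$, $\nu=0$ and some $\lambda\ne0$.

Otherwise, choose $\xi^{+i},\xi^{-i}\in\mathcal R$ whose images under $\mathcal G$ are the $i$-th unit vector and its negative. For $w\in Q:=[-1,1]^r$ put

$$\xi_w=\sum_i\big(\max(w_i,0)\,\xi^{+i}+\max(-w_i,0)\,\xi^{-i}\big).$$

Then $\mathcal G\xi_w=w$, and $\mathcal O\xi_w$ is bounded on $Q$. Hence the convex set

$$\mathcal K=\{(\mathcal O\xi+y,\ \mathcal G\xi):\xi\in\mathcal R,\ y\in\mathcal Y,\ y>0\}$$

has nonempty interior. If $0\notin\mathcal K$, some nonzero functional $((\lambda_0,\nu),\lambda)$ is nonnegative on $\mathcal K$. Taking $\xi=0$ gives the signs, and letting $y\to0$ gives (14).

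Suppose that $0\in\mathcal K$. Then some $\xi^0\in\mathcal R$ has $\mathcal G\xi^0=0$ and $\mathcal O\xi^0<0$. After scaling, $\mathcal O(\xi^0+\xi_w)\le-2$ on $Q$. Apply Lemma 15 to $\xi^0$ and the $\xi^{\pm i}$, and fix a large $k$. This gives exact variations $\hat\xi_w$, continuous in $w$, with

$$\mathcal O\hat\xi_w\le-1,\qquad\|\mathcal G\hat\xi_w-w\|\le\tfrac12.$$

Lemma 16 yields trajectories $x^{\varepsilon,w}=x^*+\varepsilon\hat\xi_w+o(\varepsilon)$, continuous in $w$. For small $\varepsilon$, all of them have a smaller objective value than $x^*$.

By compactness of $Q$, we have $H_j\hat\xi_w\ge\frac12$ on an open neighborhood of $I_j$ that is independent of $w$. Outside this neighborhood, $h_j(t,x^*(t))$ is bounded away from zero. So all $x^{\varepsilon,w}$ satisfy the state constraints for small $\varepsilon$.

Finally, $w\mapsto w-g(x^{\varepsilon,w}(T))/\varepsilon$ maps $Q$ continuously into itself for small $\varepsilon$. By Brouwer's theorem it has a fixed point, and the corresponding process is feasible. This contradicts local minimality. Hence $0\notin\mathcal K$, and (14) is proved.

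*Step 2: the switching multiplier.* For $d\in L^1_\Pi$, let $\varphi(d)$ be the infimum of $\ell(\xi)$ over all solutions of (11) with $v\in\mathcal V$, $e\in\mathcal N$ and $a\ge|\zeta|$.

The solution $\xi[0,0,d]$ shows that $\varphi(d)\le K\|d\|_{L^1}$ for a constant $K$. Adding $\xi[0,0,-d]$ to any solution for $d$ gives an element of $\mathcal R$, so (14) implies $\varphi(d)\ge-K\|d\|_{L^1}$. Solutions can be added and scaled by positive factors, so $\varphi$ is a finite sublinear functional. By the Hahn–Banach theorem there is $\mu\in L^\infty_\Pi$ with $\int\mu^Td\,dt\le\varphi(d)$ for all $d$. Let $p$ be the adjoint of $(\pi,\mu,\nu)$.

Take any $v\in\mathcal V$, $e\in\mathcal N$, and $a,\zeta\in L^1_\Pi$ with $a\ge|\zeta|$. Define $\xi$ and $d$ by (11). Then $\ell(\xi)-\int\mu^Td\,dt\ge0$, and (4) gives

$$\ell(\xi)-\int\mu^Td\,dt=\int\Big[(B^Tp+D^T\mu)^Tv+(L^Tp+\Lambda^T\mu)^Ta-\mu^T\zeta+p^Te\Big]dt.\tag{15}$$

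Varying $v$ alone gives tangential stationarity. Varying $a\ge0$ with $\zeta_i=\operatorname{sign}(\mu_i)a_i$ gives normal growth in the active components. In the inactive ones, both sides vanish. Varying $e$ alone gives $p^TF(t,x^*,u)\ge p^TF(t,x^*,u^*)$ almost everywhere for each $u\in U$. A countable dense subset of $U$ then yields the minimum condition.

*Step 3: the subgradient.* Fix a time at which (13) holds, and let $\xi,v,\zeta$ be as in Lemma 5. Then

$$\begin{aligned}&p^T(A\xi+Bv+L|\zeta|)-(A^Tp+C^T\mu)^T\xi-(B^Tp+D^T\mu)^Tv\\&\qquad=(L^Tp+\Lambda^T\mu)^T|\zeta|-\mu^T\zeta\ \ge\ 0.\end{aligned}$$

For a locally Lipschitz function of finitely many variables, every linear minorant of the directional derivative is a Fréchet subgradient. □

The normal growth condition in (13) is the pointwise counterpart of the one in [12, Theorem 42]. Combining Theorems 10 and 17 removes the kink qualification for almost all data.

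**Corollary 18** (Generic Maximum Principle)**.** *Fix $c_{\mathcal D}$, $c_{\mathcal Z}$, $h$ and $U$ as in Definition 1. For almost every polynomial offset $b(t)$ of $(c_{\mathcal Z},h)$ of degree at most $n$, the conclusions of Theorem 17 hold at all local minimizers of the perturbed problem, simultaneously for all $T$, $x_0$, $f$ and $g$.*

*For almost every offset $b(x)$ of degree at most $n$, the same is true for those local minimizers that have $\dot x^*(t)\neq0$ at almost all times at which a kink or a state constraint is active.*

We return to Example 3.

**Example 19.** DLIKQ holds by Example 9. Along $u^*=0$, the adjoint equation and tangential stationarity read

$$-\dot p_1=-\tfrac12p_2+\mu,\qquad-\dot p_2=p_1,\qquad p_3=\lambda_0,\qquad p_2=\kappa\lambda_0.$$

Nontriviality forces $\lambda_0>0$. With $\lambda_0=1$ we get $p=(0,\kappa,1)$ and $\mu=\kappa/2$, and the minimum condition holds. Normal growth reads $-\kappa/2\ge|\kappa|/2$. It holds exactly if $\kappa\le0$, that is, exactly if $u^*$ is optimal.

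For every $\kappa$, the vector $-\dot p=0$ is the $x$-gradient of the Hamiltonian on the side $x_1<0$. Thus Clarke's principle accepts $u^*$ also for $\kappa>0$. It would still do so with the limiting subdifferential in place of its convex hull.

### 5.3. Sharpness

First, the conditions (13) contain all first order information that the exact variations provide.

**Theorem 20** (Characterization of First Order Optimality)**.** *Let $q=r=0$, and assume that DLIKQ holds along the feasible process $(x^*,u^*)$. Then the conditions of Theorem 17 can be satisfied if and only if*

$$f'(x^*(T))\,\xi[v,e](T)\ge0\qquad\text{for all }v\in\mathcal V,\ e\in\mathcal N.$$

*Proof.* Nontriviality allows us to take $\lambda_0=1$. If (13) holds, the inequality follows from the identity (15) with $a=|\zeta|$ and $d=0$. Conversely, the inequality and Lemma 15 imply (14). Steps 2 and 3 of the preceding proof use nothing else. □

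Second, DLIKQ is the exact condition for problems of type (1). For constant matrices $A_0,B_0,C_0,D_0$ and weights $w\in\mathbb R^s$, consider

$$\min\ \int w^T|z|\,dt\quad\text{s.t.}\quad\dot x=A_0x+B_0u,\quad z=C_0x+D_0u,\quad x(0)=0.\tag{16}$$

Here $U=\mathbb R^m$ is a single cell, and the integral is represented by the $n$-th state. Whether DLIKQ holds along the zero process does not depend on $w$.

**Theorem 21** (Necessity of DLIKQ for Linear Systems)**.** *DLIKQ holds along the zero process of (16) if and only if this process satisfies the conditions of Theorem 17 for every $w$ for which it is a global minimizer.*

*Proof.* One direction is Theorem 17. For the other, assume that DLIKQ fails.

The prolonged output of the zero signature is linear and independent of $t$, so it is not surjective. Hence there are $\theta_0,\dots,\theta_N\in\mathbb R^s$ with $\theta_N\ne0$ such that

$$\sum_{j=0}^N\theta_j^Tz^{(j)}(t)=0$$

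for all $t$ and all smooth controls. If the control vanishes near $t=0$, so does $z$. Integrating $N$ times then gives $|\theta_N^Tz(t)|\le K\int_0^t\|z\|\,dt'$, with $K$ independent of the control.

Choose $i$ such that the $i$-th component of $\theta_N$ is nonzero. Solving for $z_i$ and applying Gronwall's lemma, we find $K'$ with

$$\int|z_i|\,dt\le K'\sum_{j\ne i}\int|z_j|\,dt.$$

By density in $L^1$, this holds for all controls. So the zero process is a global minimizer for $w_i=-1$ and $w_j=K'$, $j\neq i$. In Theorem 17 we would have $p_n\equiv\lambda_0>0$, and normal growth would read $\lambda_0w\ge|\mu|$. This is impossible. □

Third, the degree in Corollary 18 cannot be lowered.

**Example 22.** Let $U=\{0\}$, $q=r=0$, $f(x)=x_n$, and

$$\dot x_i=x_{i+1}\quad(i<n),\qquad\dot x_n=-|z|,\qquad z=x_1+b(t).$$

For every polynomial $b$ of degree at most $n-1$, there is an initial value whose trajectory has $x_1=-b$ and $z\equiv0$. It is the only feasible process, hence optimal. Normal growth would require $p_n\le0$ almost everywhere, whereas $p$ is continuous with $p_n(T)=\lambda_0>0$.

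## 6. Conclusion and Outlook

Tangential stationarity and normal growth carry over from abs-normal NLPs to optimal control of $C^\infty$ abs-normal systems once LIKQ is imposed on the time derivatives up to order $n$ of the active kinks and state constraints. A finite-dimensional perturbation makes this condition hold along all processes. For almost all such perturbations, one adjoint therefore serves all branches at every local minimizer, however irregular the optimal control may be.

We have not derived second order conditions. We have also not treated nonsmooth endpoint functions, nonsmooth state constraints, or mixed path constraints, except where they can be replaced by an exact integral penalty. Lemma 11 does not use the abs-normal form, so it may also be useful for other generic properties of control systems that are nonlinear in the control.

## References

[1] L. Baumgärtner, F. Bethke, G. Shyshkanova, and A. Walther. How stringent is the linear independence kink qualification in abs-smooth optimization? arXiv:2412.09175, 2024.

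[2] B. Bonnard and I. Kupka. Generic properties of singular trajectories. *Annales de l'Institut Henri Poincaré C*, 14:167–186, 1997.

[3] R. W. Brockett and M. D. Mesarović. The reproducibility of multivariable systems. *Journal of Mathematical Analysis and Applications*, 11:548–563, 1965.

[4] Y. Chitour, F. Jean, and E. Trélat. Singular trajectories of control-affine systems. *SIAM Journal on Control and Optimization*, 47:1078–1095, 2008.

[5] F. H. Clarke. The maximum principle under minimal hypotheses. *SIAM Journal on Control and Optimization*, 14:1078–1091, 1976.

[6] C. Clason, A. Domínguez Corella, and J. Jauhiainen. Observability as a constraint qualification for a nonsmooth bilevel PDE-constrained problem. arXiv:2610.21377, 2026.

[7] M. R. de Pinho and R. B. Vinter. An Euler–Lagrange inclusion for optimal control problems. *IEEE Transactions on Automatic Control*, 40:1191–1198, 1995.

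[8] H. Frankowska. The maximum principle for an optimal solution to a differential inclusion with end points constraints. *SIAM Journal on Control and Optimization*, 25:145–157, 1987.

[9] A. Griewank and A. Walther. First and second order optimality conditions for piecewise smooth objective functions. *Optimization Methods and Software*, 31:904–930, 2016.

[10] V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.

[11] L. Guo and J. J. Ye. Necessary optimality conditions for optimal control problems with equilibrium constraints. *SIAM Journal on Control and Optimization*, 54:2710–2733, 2016.

[12] L. C. Hegerhorst-Schultchen and M. C. Steinbach. On first and second order optimality conditions for abs-normal NLP. *Optimization Methods and Software*, 35:629–656, 2020. Numbering as in the preprint of March 6, 2019.

[13] P. Mehlitz and G. Wachsmuth. The limiting normal cone to pointwise defined sets in Lebesgue spaces. *Set-Valued and Variational Analysis*, 26:449–467, 2018.

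[14] C. Meyer and L. M. Susu. Optimal control of nonsmooth, semilinear parabolic equations. *SIAM Journal on Control and Optimization*, 55:2206–2234, 2017.

[15] F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *Journal of Functional Analysis*, 22:130–185, 1976.

[16] A. P. Morse. The behavior of a function on its critical set. *Annals of Mathematics*, 40:62–70, 1939.

[17] W. Respondek and H. Nijmeijer. On local right-invertibility of nonlinear control systems. *Control Theory and Advanced Technology*, 4:325–348, 1988.

[18] M. K. Sain and J. L. Massey. Invertibility of linear time-invariant dynamical systems. *IEEE Transactions on Automatic Control*, 14:141–149, 1969.

[19] S. Scholtes and M. Stöhr. How stringent is the linear independence assumption for mathematical programs with complementarity constraints? *Mathematics of Operations Research*, 26:851–863, 2001.

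[20] R. Vinter. *Optimal Control*. Birkhäuser, 2000.

[21] G. Wachsmuth. Strong stationarity for optimal control of the obstacle problem with control constraints. *SIAM Journal on Optimization*, 24:1914–1932, 2014.

[22] J. Warga. *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.
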